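# Max-Min SINR Under Multiple Power Constraints—A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Quek, Tan, and Low gave a closed-form solution to max-min weighted signal-to-interference-plus-noise ratio (SINR) power control under multiple weighted-sum power constraints with positive weights. We prove their theorem, including uniqueness, by checking two inequalities. The only tool is Perron's theorem for positive matrices, which is needed to state the result and whose short proof we include. Neither nonlinear Perron-Frobenius theory nor an irreducible gain matrix is required. One further estimate shows that their algorithm converges geometrically, with an explicit rate. We then consider transmit beamforming. A two-user example shows that their theorem on decoupling this problem into single-constrained subproblems is false. We give a short proof of the correct version, in which the single constraint is a weighted sum of the given ones.**

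***Index Terms*—Beamforming, max-min fairness, Perron eigenvector, power control.**

## I. Introduction

Base stations that coordinate their downlink transmissions are coupled by interference, but each has its own power budget. A natural fairness objective for such a network is to maximize the smallest weighted signal-to-interference-plus-noise ratio (SINR) subject to several linear power constraints. For fixed beamformers and one constraint, this is an eigenvalue problem [1]. With several constraints, one must also determine which of them is tight at the optimum.

The answer has been found several times. In [2], the feasible SINR region was described by spectral radii, one for each constraint. In [3], this description was combined with an analysis of the optimizer to obtain the optimal powers for irreducible gain matrices. Cai, Quek, Tan, and Low [4] treated arbitrary positive weights. Their main theorem [4, Th. 1] associates a positive matrix with each constraint and identifies the optimal power vector with the Perron vector of the matrix of largest spectral radius. Their proof uses the conditional eigenvalue theorem of Blondel, Ninove, and Van Dooren [5], and their convergence result uses Krause's concave Perron-Frobenius theory [6].

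The simplest proof of the closed form that we know is that of Miretti *et al.* [7], which also allows zero weights. It takes the existence and uniqueness of a balanced power vector from Nuzman's nonlinear eigenvalue theorem [8], and it omits as standard the proof that balancing solves the max-min problem. A more general nonlinear formulation appears in [9].

Our first contribution is a self-contained proof of [4, Th. 1] that checks the claimed solution directly. If that vector violated a constraint, the matrix of the violated constraint would have a larger spectral radius. Under any other feasible vector, the stream whose power falls by the largest factor has a lower SINR. Neither ingredient is new. The first is a special case of the comparison of rank-one perturbations in [5], where the idea of maximizing the spectral radius also appears. The second is the scaling argument of Yates [10]. Our observation is that these two steps already form a complete proof. We also give short proofs of the algorithmic results [4, Ths. 2 and 3].

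Our second contribution concerns the other principal claim of [4], namely that the problem decouples into single-constrained subproblems when the transmit beamformers are also optimized [4, Th. 4]. This claim is false, and the value it predicts can be wrong by an arbitrarily large factor. We are not aware of an earlier correction. Its consequence [4, Cor. 2], the tightness of the relaxation proposed in [11], remains true. We prove it using the standard conic form of the SINR constraints [12], [13]. We claim no novelty for that method, which also underlies the duality results in [14], [15].

Section II sets up the model. Sections III and IV treat power control and beamforming, respectively. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix, where Parts A and B contain the entire proof of the main theorem.

We use the following notation.

- Vector inequalities are componentwise, and $\mathbf x\gneq\mathbf y$ means that $\mathbf x\ge\mathbf y$ and $\mathbf x\ne\mathbf y$.
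- A matrix is positive if all its entries are positive.
- $\rho(\mathbf B)$ is the spectral radius of $\mathbf B$. For positive $\mathbf B$, $\mathbf x(\mathbf B)$ is any positive eigenvector with eigenvalue $\rho(\mathbf B)$.
- $(\cdot)^\top$ is the transpose and $(\cdot)^\dagger$ is the conjugate transpose.

## II. System Model

We use the model of [4]. There are $L$ streams. Stream $l$ has power $p_l>0$, priority $\beta_l>0$, noise power $n_l>0$, a unit transmit beamformer $\mathbf u_l$, and a fixed unit receive beamformer $\mathbf v_l$. Let $\mathbf H_{li}$ be the channel from transmitter $i$ to receiver $l$. With $\mathbb U=(\mathbf u_1,\dots,\mathbf u_L)$ and $G_{li}=|\mathbf v_l^\dagger\mathbf H_{li}\mathbf u_i|^2$, define

$$\mathsf{SINR}_l(\mathbf p,\mathbb U):=\frac{p_lG_{ll}}{\sum_{i\ne l}p_iG_{li}+n_l}.\tag{1}$$

Given weight vectors $\mathbf w_j>\mathbf 0$ and budgets $\bar P_j>0$, the joint problem is

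$$\mathcal S:=\begin{cases}\max\limits_{\mathbf p>\mathbf 0,\ \mathbb U}&\min\limits_l\ \mathsf{SINR}_l(\mathbf p,\mathbb U)/\beta_l\\ \text{subject to}&\mathbf w_j^\top\mathbf p\le\bar P_j,\quad j=1,\dots,J.\end{cases}\tag{2}$$

Fixing $\mathbb U$ gives the power control problem $\mathcal S_{\mathbb U}$. Keeping only the $j$th power constraint gives the subproblems $\mathcal S^j$ and $\mathcal S_{\mathbb U}^j$. Each symbol denotes both a problem and its optimal value.

## III. Power Control Optimization

Throughout this section, $\mathbb U$ is fixed and $G_{ll}>0$ for all $l$, as in [4]. We drop the assumption in [4] that $\mathbf G$ is irreducible.

### A. Optimal Solution and Algorithm

Define a nonnegative matrix $\mathbf A$ with zero diagonal, and positive vectors $\mathbf b$ and $\mathbf c_j$, by

$$A_{li}:=\frac{\beta_lG_{li}}{G_{ll}}\quad(i\ne l),\qquad b_l:=\frac{\beta_ln_l}{G_{ll}},\qquad \mathbf c_j:=\frac{\mathbf w_j}{\bar P_j}.\tag{3}$$

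Let

$$\mathbf f(\mathbf p):=\mathbf A\mathbf p+\mathbf b,\qquad \mathbf B_j:=\mathbf A+\mathbf b\mathbf c_j^\top.\tag{4}$$

The weighted SINR of stream $l$ is then $p_l/f_l(\mathbf p)$, and the $j$th constraint is $\mathbf c_j^\top\mathbf p\le1$. The matrices $\mathbf B_j$ are positive and coincide with those of [4].

**Theorem 1** ([4, Th. 1]): Let $k$ be any index that maximizes $\rho(\mathbf B_j)$. Then $\mathcal S_{\mathbb U}=1/\rho(\mathbf B_k)$, and the unique optimal power vector is

$$\mathbf p_*=\frac{\bar P_k}{\mathbf w_k^\top\mathbf x(\mathbf B_k)}\,\mathbf x(\mathbf B_k).\tag{5}$$

*Proof:* See Appendix B. □

Call $\mathbf p>\mathbf 0$ *normalized* if $\max_j\mathbf c_j^\top\mathbf p=1$. In our notation, the power control algorithm of [4] reads as follows.

**Algorithm 1** ([4]): Choose $\mathbf p^{(0)}>\mathbf 0$. For $m=0,1,\dots$, set

$$\mathbf p^{(m+1)}=\frac{\mathbf f(\mathbf p^{(m)})}{\max_j\mathbf c_j^\top\mathbf f(\mathbf p^{(m)})}.$$

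Every iterate with $m\ge1$ is normalized. To state the rate of convergence, let

$$\kappa(\mathbf p):=\max_l\frac{(\mathbf A\mathbf p)_l}{f_l(\mathbf p)}<1,\qquad d(\mathbf p):=\frac{\max_l(p_l/p_{*l})}{\min_l(p_l/p_{*l})}-1.\tag{6}$$

Thus $\kappa(\mathbf p)$ is the largest ratio of interference to interference plus noise at any receiver. Write $\kappa_*:=\kappa(\mathbf p_*)$.

**Theorem 2** (cf. [4, Th. 2]): For every $\mathbf p^{(0)}>\mathbf 0$ and every $m\ge1$,

$$\max_l\left|\frac{p_l^{(m)}}{p_{*l}}-1\right|\le\kappa_*^{\,m-1}\,d(\mathbf p^{(1)}).\tag{7}$$

*Proof:* See Appendix C. □

**Theorem 3** (cf. [4, Th. 3]): Suppose that $\mathbf p^{(m)}$ is normalized. If $\mathbf p^{(m)}=\mathbf p_*$, then $\mathbf p^{(m+1)}=\mathbf p_*$. Otherwise, the next step strictly raises the minimum weighted SINR and strictly lowers the maximum weighted SINR.

*Proof:* See Appendix D. □

The normalization hypothesis restricts only the step $m=0$, and the proof in [4] uses it tacitly. It cannot be dropped. If $L=1$ and $p^{(0)}$ is not normalized, the first step changes the only SINR, so one of the two monotonicity claims fails.

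No explicit rate is given in [4] for $J>1$. The quantity $\log(1+d(\mathbf p))$ is Hilbert's projective distance from $\mathbf p$ to $\mathbf p_*$, the usual measure of error in concave Perron-Frobenius theory, but we need no property of that metric. Explicit rates for iterations without normalization appear in [16], [17].

### B. Decoupling Into Single-Constrained Subproblems

**Corollary 1** ([4, Cor. 1]): We have $\mathcal S_{\mathbb U}=\min_j\mathcal S_{\mathbb U}^j$, and every subproblem attaining this minimum has the unique solution $\mathbf p_*$.

*Proof:* Apply Theorem 1 to $\mathcal S_{\mathbb U}$ and, with $J=1$, to each $\mathcal S_{\mathbb U}^j$. □

### C. Relationship With Earlier Proofs

The table lists what each proof of the closed form takes from elsewhere, beyond linear Perron-Frobenius theory. It also shows how each proof handles the claim that equal weighted SINRs are optimal.

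| Proof | Imported results | Optimality of equal weighted SINRs |
|---|---|---|
| [3] | Identification of the tight constraint from [2] | Separate lemma, using irreducibility |
| [4] | Conditional eigenvalue theorem, with its dual-norm characterization, and two further lemmas from [5] | Asserted from irreducibility |
| [7] | Nonlinear eigenvalue theorem of [8] | Separate proposition, proof omitted |
| Appendix B | None | Inequality (11), which also gives uniqueness |

These earlier proofs first obtain a balanced optimal vector and then identify it. Starting from (5) makes the first stage unnecessary.

## IV. Joint Transmit Beamforming and Power Control Optimization

We now optimize $\mathbb U$ as well. We assume that $\mathbf H_{ll}^\dagger\mathbf v_l\ne\mathbf 0$ for all $l$, since the objective is otherwise identically zero.

### A. Failure of Decoupling

Theorem 4 of [4] asserts that $\mathcal S=\min_j\mathcal S^j$. The following family of networks refutes this.

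**Proposition 1:** Let $M>2$ and $\delta=1/(2M(M+1))$. Take $L=J=2$, two antennas at each transmitter, one antenna at each receiver, $v_l=\beta_l=n_l=\bar P_j=1$, and

$$\mathbf H_{11}=\mathbf H_{22}=[\sqrt{2M},\ 1],\qquad \mathbf H_{12}=\mathbf H_{21}=[\sqrt{2M},\ 0],$$

$$\mathbf w_1=[1,\ \delta]^\top,\qquad\mathbf w_2=[\delta,\ 1]^\top.$$

Then $\mathcal S\le2$, whereas $\mathcal S^1=\mathcal S^2\ge M$.

*Proof:* See Appendix E. □

The error in [4, App. F] is the identification of the achievable objective values with the intersection of those achievable under each constraint separately. A value in that intersection may require different beamformers for different constraints. Indeed, Corollary 1 gives $\mathcal S=\max_{\mathbb U}\min_j\mathcal S_{\mathbb U}^j$, and Proposition 1 shows that the maximum and the minimum cannot be exchanged.

### B. Reduction to One Combined Constraint

For $\boldsymbol\theta\gneq\mathbf 0$, let $g(\boldsymbol\theta)$ denote problem (2), and its value, with the $J$ power constraints replaced by

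$$\sum_j\theta_j\mathbf w_j^\top\mathbf p\le\sum_j\theta_j\bar P_j.\tag{8}$$

The subproblems $\mathcal S^j$ correspond to the coordinate vectors. The conclusions of [4, Th. 4] become true when all $\boldsymbol\theta\gneq\mathbf 0$ are admitted.

**Theorem 4** (cf. [4, Cor. 2]): We have $\mathcal S=\min_{\boldsymbol\theta\gneq\mathbf 0}g(\boldsymbol\theta)$, and the minimum is attained. For every minimizer $\boldsymbol\theta_*$, the problems $\mathcal S$ and $g(\boldsymbol\theta_*)$ have the same solution, which is unique up to the phase of each beamformer.

*Proof:* See Appendix F. □

## V. Numerical Examples

### A. Convergence of Algorithm 1

Let $L=2$, $G_{11}=G_{22}=1$, $G_{12}=G_{21}=a>0$, and $\beta_l=n_l=1$, with the single constraint $p_1+p_2\le2$. Then $\mathbf p_*=[1,1]^\top$ and $\kappa_*=a/(a+1)$. For $|\epsilon|<1$, one step maps $[1+\epsilon,\,1-\epsilon]^\top$ to $[1-\kappa_*\epsilon,\,1+\kappa_*\epsilon]^\top$. The rate in Theorem 2 is therefore attained.

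### B. Decoupling Gap

Take $M=8$ in Proposition 1, so that the direct channels are $[4,1]$, the cross channels are $[4,0]$, and $\delta=1/144$. The choice $\mathbf u_1=[1,0]^\top$, $\mathbf u_2=[0,1]^\top$, $\mathbf p=[1/2,\,72]^\top$ meets the first constraint and gives both users an SINR of 8. Exchanging the users does the same for the second constraint. Under both constraints, the minimum SINR is at most 2, so decoupling overestimates the optimum by at least 6 dB.

## VI. Conclusion

The closed-form solution of max-min SINR power control follows from Perron's theorem and two inequalities, one for feasibility and one for strict optimality. A single further estimate gives geometric and monotone convergence of the normalized iterates. When the transmit beamformers are optimized, the problem is still equivalent to one with a single constraint, but that constraint may have to combine several of the original ones.

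## Appendix

### A. Review of Perron's Theorem

We need the following classical facts. The proof is Wielandt's [18].

**Lemma 1:** Let $\mathbf B$ be a positive square matrix.

(a) There is an $\mathbf x>\mathbf 0$ with $\mathbf B\mathbf x=\rho(\mathbf B)\mathbf x$.

(b) If $\mathbf B\mathbf y>\mu\mathbf y$ for some $\mathbf y\gneq\mathbf 0$ and $\mu\ge0$, then $\rho(\mathbf B)>\mu$.

*Proof:* The pairs $(\mu,\mathbf y)$ with $\mu\ge0$, $\mathbf y\ge\mathbf 0$, $\mathbf 1^\top\mathbf y=1$, and $\mathbf B\mathbf y\ge\mu\mathbf y$ form a nonempty compact set. Let $(r,\mathbf x)$ be such a pair with the largest first entry. Statement (b) holds with $r$ in place of $\rho(\mathbf B)$, because a strict inequality leaves room to increase $\mu$.

If $\mathbf B\mathbf x\ne r\mathbf x$, then $\mathbf B(\mathbf B\mathbf x-r\mathbf x)>\mathbf 0$, and taking $\mathbf y=\mathbf B\mathbf x$ gives $r>r$. Hence $r\mathbf x=\mathbf B\mathbf x>\mathbf 0$. Finally, any complex eigenpair $(\nu,\mathbf z)$ satisfies $\mathbf B|\mathbf z|\ge|\nu||\mathbf z|$, with absolute values taken componentwise. Thus $|\nu|\le r$, and $r=\rho(\mathbf B)$. □

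### B. Proof of Theorem 1

Let $\lambda=\rho(\mathbf B_k)$ and define $\mathbf p_*$ by (5). Since $\mathbf c_k^\top\mathbf p_*=1$,

$$\mathbf f(\mathbf p_*)=\mathbf B_k\mathbf p_*=\lambda\mathbf p_*,\tag{9}$$

so every weighted SINR at $\mathbf p_*$ equals $1/\lambda$.

*Feasibility.* If $\mathbf c_j^\top\mathbf p_*>1$ for some $j$, then

$$\mathbf B_j\mathbf p_*=\mathbf A\mathbf p_*+(\mathbf c_j^\top\mathbf p_*)\mathbf b>\mathbf A\mathbf p_*+\mathbf b=\lambda\mathbf p_*.\tag{10}$$

Lemma 1(b) gives $\rho(\mathbf B_j)>\lambda$, contrary to the choice of $k$.

*Optimality and uniqueness.* Let $\mathbf p\ne\mathbf p_*$ be feasible, and let $t=\min_i p_i/p_{*i}$ be attained at $i=l$. Since $\mathbf c_k>\mathbf 0$ and $\mathbf c_k^\top\mathbf p\le1=\mathbf c_k^\top\mathbf p_*$, we have $t<1$. As $\mathbf p\ge t\mathbf p_*$,

$$f_l(\mathbf p)\ge t(\mathbf A\mathbf p_*)_l+b_l>t f_l(\mathbf p_*)=t\lambda p_{*l}=\lambda p_l.\tag{11}$$

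The weighted SINR of stream $l$ at $\mathbf p$ is therefore strictly below $1/\lambda$. □

### C. Proof of Theorem 2

The next estimate serves for both Theorems 2 and 3.

**Lemma 2:** Let $\mathbf p$ and $\mathbf q$ be normalized, and put $\alpha=\min_l q_l/p_l$ and $\omega=\max_l q_l/p_l$. Then $\alpha\le1\le\omega$ and, for all $l$,

$$\alpha\le1-\kappa(\mathbf p)(1-\alpha)\le\frac{f_l(\mathbf q)}{f_l(\mathbf p)}\le1+\kappa(\mathbf p)(\omega-1)\le\omega.\tag{12}$$

The two outer inequalities are strict if $\mathbf q\ne\mathbf p$.

*Proof:* The case $\mathbf q=\mathbf p$ is trivial. Otherwise, neither vector dominates the other, because both are normalized and every $\mathbf c_j$ is positive. Hence $\alpha<1<\omega$, and the strict outer inequalities follow from $\kappa(\mathbf p)<1$. For the inner ones, use $\mathbf f(\mathbf q)-\mathbf f(\mathbf p)=\mathbf A(\mathbf q-\mathbf p)$ to obtain

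$$-(1-\alpha)\mathbf A\mathbf p\le\mathbf f(\mathbf q)-\mathbf f(\mathbf p)\le(\omega-1)\mathbf A\mathbf p,$$

and divide row $l$ by $f_l(\mathbf p)$. □

By Appendix B, $\mathbf p_*$ is normalized. For $m\ge1$, apply Lemma 2 with $\mathbf p=\mathbf p_*$ and $\mathbf q=\mathbf p^{(m)}$. By (9), the ratios $p_l^{(m+1)}/p_{*l}$ and $f_l(\mathbf p^{(m)})/f_l(\mathbf p_*)$ differ by a positive factor independent of $l$. Therefore

$$d(\mathbf p^{(m+1)})\le\frac{\kappa_*(\omega-\alpha)}{1-\kappa_*(1-\alpha)}\le\kappa_*\frac{\omega-\alpha}{\alpha}=\kappa_*\,d(\mathbf p^{(m)}).\tag{13}$$

Since $\alpha\le1\le\omega$, we also have $|p_l^{(m)}/p_{*l}-1|\le\omega-\alpha\le d(\mathbf p^{(m)})$. Iterating (13) gives (7). □

### D. Proof of Theorem 3

By (9), the algorithm fixes $\mathbf p_*$. Suppose that $\mathbf p=\mathbf p^{(m)}\ne\mathbf p_*$, and write $\mathbf q=\mathbf p^{(m+1)}=\mathbf f(\mathbf p)/s$ with $s>0$. Then $\mathbf q\ne\mathbf p$, since the iterates converge to $\mathbf p_*$. The reciprocals of the weighted SINRs before and after the step are

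$$\frac{f_l(\mathbf p)}{p_l}=s\,\frac{q_l}{p_l}\qquad\text{and}\qquad\frac{f_l(\mathbf q)}{q_l}=s\,\frac{f_l(\mathbf q)}{f_l(\mathbf p)}.$$

In the notation of Lemma 2, the former have minimum $s\alpha$ and maximum $s\omega$. By (12), the latter lie strictly between these two values. □

### E. Proof of Proposition 1

Take any feasible point of $\mathcal S$ and write $\sqrt{p_l}\,\mathbf u_l=[\xi_l,\eta_l]^\top$. The $l$th constraint gives $|\eta_l|^2\le p_l\le1$. By symmetry, we may assume that $|\xi_1|\le|\xi_2|$. Then

$$\mathsf{SINR}_1=\frac{|\sqrt{2M}\,\xi_1+\eta_1|^2}{2M|\xi_2|^2+1}\le\frac{2\,(2M|\xi_1|^2+|\eta_1|^2)}{2M|\xi_2|^2+1}\le2.$$

Hence $\mathcal S\le2$.

Next take $\mathbf u_1=[1,0]^\top$, $\mathbf u_2=[0,1]^\top$, and $\mathbf p=[1/2,\ M(M+1)]^\top$. Then $\mathbf w_1^\top\mathbf p=1$, and the gains are $G_{11}=G_{21}=2M$, $G_{12}=0$, and $G_{22}=1$. It follows that

$$\mathsf{SINR}_1=M,\qquad\mathsf{SINR}_2=\frac{M(M+1)}{M+1}=M.$$

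Thus $\mathcal S^1\ge M$, and $\mathcal S^2=\mathcal S^1$ by symmetry. □

### F. Proof of Theorem 4

Put $\mathbf z_l=\sqrt{p_l}\,\mathbf u_l$, $\mathbf z=(\mathbf z_1,\dots,\mathbf z_L)$, and $\mathbf h_{li}=\mathbf H_{li}^\dagger\mathbf v_l$. The objective and the constraint functions become

$$\Gamma(\mathbf z)=\min_l\frac{|\mathbf h_{ll}^\dagger\mathbf z_l|^2}{\beta_l\big(\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf z_i|^2+n_l\big)},\qquad\phi_j(\mathbf z)=\sum_lw_{jl}\|\mathbf z_l\|^2.$$

Each $\phi_j$ is strictly convex. Let $\boldsymbol\phi$ and $\bar{\mathbf P}$ be the vectors with entries $\phi_j$ and $\bar P_j$. The continuous function $\Gamma$ has a positive maximum on the compact set $\{\boldsymbol\phi\le\bar{\mathbf P}\}$. At a maximizer every $\mathbf z_l$ is nonzero, so this maximum is $\mathcal S$. The same reasoning shows that each $g(\boldsymbol\theta)$ is attained.

Let $\mathcal K$ be the convex set of all $\mathbf z$ such that

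$$\operatorname{Re}(\mathbf h_{ll}^\dagger\mathbf z_l)\ge\sqrt{\mathcal S\beta_l}\,\Big(\sum_{i\ne l}|\mathbf h_{li}^\dagger\mathbf z_i|^2+n_l\Big)^{1/2},\qquad l=1,\dots,L.$$

Then $\Gamma\ge\mathcal S$ on $\mathcal K$. Conversely, any $\mathbf z$ with $\Gamma(\mathbf z)\ge\mathcal S$ can be moved into $\mathcal K$ by rotating the phase of each $\mathbf z_l$, which changes neither $\Gamma$ nor $\boldsymbol\phi$. Moreover,

$$\text{no }\mathbf z\in\mathcal K\text{ satisfies }\boldsymbol\phi(\mathbf z)<\bar{\mathbf P},\tag{14}$$

because scaling such a point up slightly would keep it feasible and strictly raise every SINR.

*Value.* Every feasible point of $\mathcal S$ satisfies (8), so $g(\boldsymbol\theta)\ge\mathcal S$ for all $\boldsymbol\theta\gneq\mathbf 0$. The set

$$\mathcal D=\{\mathbf y\in\mathbb R^J:\mathbf y>\boldsymbol\phi(\mathbf z)\text{ for some }\mathbf z\in\mathcal K\}$$

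is nonempty and convex, and it does not contain $\bar{\mathbf P}$ by (14). The separating hyperplane theorem gives $\boldsymbol\theta\ne\mathbf 0$ with $\boldsymbol\theta^\top\mathbf y\ge\boldsymbol\theta^\top\bar{\mathbf P}$ on $\mathcal D$. Since $\mathcal D$ is closed under increasing any coordinate, $\boldsymbol\theta\ge\mathbf 0$. Letting $\mathbf y$ decrease to $\boldsymbol\phi(\mathbf z)$ gives

$$\boldsymbol\theta^\top\boldsymbol\phi(\mathbf z)\ge\boldsymbol\theta^\top\bar{\mathbf P}>0\qquad\text{for all }\mathbf z\in\mathcal K.\tag{15}$$

If $g(\boldsymbol\theta)>\mathcal S$, we could scale a solution of $g(\boldsymbol\theta)$ down slightly and rotate it into $\mathcal K$, violating (15). Hence $g(\boldsymbol\theta)=\mathcal S$.

*Solution.* Rotate two solutions of $\mathcal S$ into $\mathcal K$. If the results were distinct, their midpoint would contradict (14), by strict convexity of every $\phi_j$. The solution of $\mathcal S$ is therefore unique up to phases. The same holds for $g(\boldsymbol\theta_*)$, which is an instance of (2) with one constraint. The solution of $\mathcal S$ is feasible for $g(\boldsymbol\theta_*)$ and attains its optimal value, so the two solutions coincide. □
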